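\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[1]{\langle#1\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\PSLQe}{\ensuremath{\mathrm{PSLQ}_\varepsilon}}

\begin{document}

\title{A Quadratic Lower Bound on the Input Precision of PSLQ}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 11Y16; Secondary 11A05, 68Q25}
\keywords{Integer relation, PSLQ, empirical data, lower bound}

\begin{abstract}
The PSLQ algorithm is commonly expected to recover an integer relation of length $n$ and height $G$ from little more than $n\log_{10}G$ digits. We show that no constant multiple of this number suffices for the standard algorithm, with one swap per iteration and exact arithmetic. If the input $x$ has $p$ decimal places and PSLQ with parameter $\gamma\ge2/\sqrt3$ returns, as the $(n-1)$-th column of its transformation matrix, a vector with nonzero first entry, then $p+\log_{10}\norm{x}\ge\binom{n-1}{2}\log_{10}\gamma$. This holds for every input and every stopping threshold, and it is sharp up to $O(n\log n)$.

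For Gaussian data with a planted relation whose first coefficient is nonzero and at most $n$ in absolute value, we prove that $\Theta(n\log G+n^2)$ digits are, with high probability, necessary and sufficient for PSLQ with fixed $\gamma>2/\sqrt3$ and a residual test. If $\log G=o(n^2)$, then LLL with a suitable parameter needs $\Omega(n^2)$ fewer digits on the same data. We also obtain lower bounds for the termination threshold of Feng, Chen and Wu and for the unimodular matrices that PSLQ computes.
\end{abstract}

\maketitle

\section{Introduction}

An \emph{integer relation} for $\alpha\in\R^n$ is a nonzero integer vector $m$ orthogonal to $\alpha$. Relations can be found with the LLL algorithm \cite{LLL}, the HJLS algorithm \cite{HJLS} or the PSLQ algorithm \cite{FB,FBA}. In applications the entries of $\alpha$ are integrals, sums or algebraic numbers, and each further digit of them has a cost. One therefore wants to know how many digits a given algorithm needs. Throughout, $\log$ is the logarithm to base $10$.

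The usual answer is Bailey's rule \cite{Bailey}: coefficients of size $G$ call for at least $n\log G$ digits. The rule comes from a counting argument. Bailey and Broadhurst \cite[Section 2]{BB} regard the excess over this number as a main measure of the quality of an algorithm, and they report that for PSLQ about 15\% is enough on most problems.

The work closest to ours is that of Feng, Chen and Wu \cite{FCW}. Their algorithm \PSLQe{} takes data with error below $\eps_1$ and stops when one entry of its working matrix falls below $\eps_2$. They prove that if it returns a vector $m$ of norm less than $M$, then $|\inner{\alpha,m}|<\eps$, provided that $\eps_1$ and $\eps_2$ are smaller than $\eps$ by factors polynomial in $n$ and $M$. This leaves open when the true relation is returned. In two of their experiments $n\log G$ digits were too few. Further guarantees are known for HJLS on perturbed input \cite{RS} and for LLL \cite{Frieze,LSL}. We know of no earlier lower bound for PSLQ beyond the arguments that apply to every algorithm.

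We show that PSLQ has an obstruction of its own, present on every input. If the data $x$ have $p$ decimal places and the vector returned by PSLQ or \PSLQe{} has a nonzero first entry, then
\begin{equation}\label{eq:intro}
p+\log\norm{x}\ \ge\ \binom{n-1}{2}\log\gamma ,
\end{equation}
where $\gamma\ge2/\sqrt3$ is the parameter of the algorithm (Theorem \ref{thm:digits}). For $100$ numbers in $[-1,1]$ this means at least $303$ decimal places, even if all coefficients are $\pm1$. The cause is Bergman's rule for choosing the swap. Before the first row of the working matrix can move, the whole diagonal must lie below a geometric progression, and the product of the diagonal entries is the absolute value of an integer combination of the normalized data. We construct inputs on which \eqref{eq:intro} is attained up to $O(n\log n)$.

The same argument limits the possible improvements of \cite{FCW}. Let the relation have a nonzero first entry. Under uniformly distributed errors, \PSLQe{} can return it with constant probability only if $\eps_2/\eps_1\ge\gamma^{n^2/2-O(n)}$. So an error control with a polynomial ratio cannot be turned into a guarantee of recovery (Theorem \ref{thm:noise}). Also, the unimodular matrices reach entries of size $\gamma^{n^2/2-O(n)}$. Hence the single exponential bound sought in \cite[Section 5]{FCW} cannot have the form $(2M)^{O(n)}$ (Theorem \ref{thm:matrix}).

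Finally, we show that the quadratic term can come on top of Bailey's term, and that it has the right order. Take $n-1$ Gaussian numbers, preceded by a rational combination of them with denominator at most $n$. With high probability and up to $O(n\log n+\log G)$, the relation is determined by $n\log G$ digits, while PSLQ with $\gamma>2/\sqrt3$ and a residual test needs between $\frac12n^2\log\gamma$ and $n^2\log\gamma$ digits more (Theorem \ref{thm:gauss}). For $\log G=o(n^2)$, the lower bound exceeds what LLL provably needs on these data.

All results are for exact arithmetic and one swap per iteration. They do not cover the multi-pair variant of \cite{BB}.

\section{Preliminaries}\label{sec:pre}

We use the form of PSLQ given in \cite{FCW}. Let $n\ge4$, $\gamma\ge2/\sqrt3$ and $\tau=(1/4+1/\gamma^2)^{-1/2}\ge1$. We write $e_1,\dots,e_n$ for the standard basis and $\norm{\cdot}$ for the Euclidean norm.

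The input is a vector $x\in\R^n$ with $x_n\neq0$. Put $s_j=\norm{(x_j,\dots,x_n)}$. The \emph{hyperplane matrix} $H_x$ is the lower trapezoidal $n\times(n-1)$ matrix with diagonal entries $s_{j+1}/s_j$ and with entry $-x_ix_j/(s_js_{j+1})$ at $(i,j)$ for $i>j$. Its columns are an orthonormal basis of $x^\perp$. It does not change when $x$ is scaled, so we do not normalize $x$.

The algorithm maintains $A\in\mathrm{GL}_n(\Z)$, its inverse $B$, and a lower trapezoidal matrix $H=(h_{i,j})=AH_xQ$ with $Q$ orthogonal. Let $a_i$ be the rows of $A$ and $b_i$ the columns of $B$, and put
\[
h_i=|h_{i,i}|,\qquad \Delta_l=h_1\cdots h_l,\qquad \mu_{i,j}=h_{i,j}/h_{j,j},\qquad z_i=\inner{x,b_i}.
\]
Then $x=\sum_iz_ia_i$ and $(z_1,\dots,z_n)H=0$. If $\pi$ is the orthogonal projection onto $x^\perp$, then $h_1,\dots,h_{n-1}$ are the Gram--Schmidt lengths of $\pi(a_1),\dots,\pi(a_{n-1})$.

\emph{Size reduction} multiplies $A$ on the left by a lower unitriangular integer matrix so that $|\mu_{i,j}|\le1/2$ for $j<i$. The algorithm starts from $A=I$ and size-reduces. One iteration consists of three steps.
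\begin{enumerate}
\item Select a position $r\le n-1$ that maximizes $\gamma^rh_r$ (\emph{Bergman's rule}).
\item Swap $a_r$ and $a_{r+1}$, and change $Q$ to make $H$ lower trapezoidal again.
\item Size-reduce.
\end{enumerate}
A \emph{state} is the value of these matrices after a size reduction. The \emph{run} on $x$ is the sequence of states obtained by iterating as long as possible. It ends only if the rule selects $n-1$ while $h_{n,n-1}=0$. Note that $b_n$ is initially $e_n$ and changes only in a swap at $n-1$, which replaces it by $b_{n-1}$.

PSLQ returns $b_{n-1}$ in the first state with $h_{n,n-1}=0$. \PSLQe{} returns $b_{n-1}$ in the first state with $|h_{n,n-1}|<\eps_2$. To treat all stopping rules together, we call $m$ a \emph{candidate} if $m=\pm b_{n-1}$ in some state of the run. The other columns of $B$ are discussed in Remark \ref{rem:columns}.

The following facts are standard (cf.\ \cite{HJLS,FBA}).

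\begin{lemma}\label{lem:basic}
The following statements hold throughout the run.
\begin{enumerate}
\item $|z_n|=\norm{x}\Delta_{n-1}$ and $|z_{n-1}|=\norm{x}\Delta_{n-2}|h_{n,n-1}|\le|z_n|/2$.
\item $0<h_i\le1$ for all $i$. A swap at $r$ leaves $\Delta_l$ unchanged for $l\ne r$. If $r=n-1$, it divides $\Delta_r$ by at least $2$. If $r<n-1$, it divides $\Delta_r$ by at least $\tau$ and does not decrease $\min_ih_i$.
\item Let $v\in x^\perp$ and $j\le n-1$, and suppose that $\inner{a_i,v}=0$ for $i<j$. Then $|\inner{a_j,v}|\le h_j\norm{v}$, with equality if $j=n-1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Append the column $x/\norm{x}$ to $H_xQ$ to get an orthogonal matrix $U$. The matrix $AU$ has determinant $\pm1$, and its first $n-1$ columns form $H$. The last row of its inverse $U^TB$ is $(z_1,\dots,z_n)/\norm{x}$. By Cramer's rule, $z_i/\norm{x}$ is, up to sign, the determinant of $H$ without row $i$. The inequality is $|\mu_{n,n-1}|\le1/2$.

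(2) Initially $h_i=s_{i+1}/s_i\in(0,1]$, and size reduction does not change the diagonal. A swap at $n-1$ replaces $h_{n-1}$ by $|h_{n,n-1}|\in(0,h_{n-1}/2]$. For a swap at $r<n-1$ put $\eta=h_r$, $\lambda=h_{r+1}$ and $\delta=(h_{r+1,r}^2+\lambda^2)^{1/2}$. The rule gives $\lambda\le\eta/\gamma$, so $\lambda\le\delta\le\eta/\tau$. The swap replaces $(\eta,\lambda)$ by $(\delta,\eta\lambda/\delta)$, and both new values lie in $[\lambda,\eta]$.

(3) Write $v=H_xQt$. Then $\norm{t}=\norm{v}$ and $Av=Ht$. The hypothesis gives $t_i=0$ for $i<j$, and hence $\inner{a_j,v}=h_{j,j}t_j$.
\end{proof}

\section{Lower Bounds for PSLQ and \PSLQe}\label{sec:lower}

\subsection{A Stronger Invariant Relation}
Theorem 3.1 of \cite{FCW} says that $|z_{n-1}|\le s_{n-1}|h_{n,n-1}|$. Much more is true once $b_{n-1}$ involves an early coordinate.

\begin{lemma}\label{lem:key}
Suppose that a swap at position $j$ is made from a state with $h_j=\eta$. Then in this state and all later ones,
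\[
\Delta_l\le\eta^{\,l-j+1}\gamma^{-\binom{l-j+1}{2}}\qquad(j\le l\le n-1).
\]
\end{lemma}

\begin{proof}
In this state $h_i\le1$ for $i<j$, and Bergman's rule gives $h_i\le\eta\gamma^{j-i}$ for $i\ge j$. Multiply these inequalities over $i\le l$. By Lemma \ref{lem:basic}(2), $\Delta_l$ does not increase afterwards.
\end{proof}

\begin{theorem}\label{thm:inv}
Suppose that $m=\pm b_{n-1}$ in some state, and that $m_j\ne0$ for some $j\le n-2$. Then in that state
\begin{align}
0<|z_n|&\le\norm{x}\,\gamma^{-\binom{n-j}{2}},\label{eq:zn}\\
|\inner{x,m}|&\le\norm{x}\,\gamma^{-\binom{n-j-1}{2}}\,|h_{n,n-1}|.\label{eq:res}
\end{align}
If $m_1\ne0$, then moreover
\begin{equation}\label{eq:zn1}
|z_n|\le\norm{x}\,(s_2/s_1)^{n-1}\gamma^{-\binom{n-1}{2}}.
\end{equation}
\end{theorem}

\begin{proof}
The span of $a_1,\dots,a_j$ is initially the span of $e_1,\dots,e_j$. Only a swap at position $j$ can change it. Since $j\le n-2$, the vector $m$ is orthogonal to the present $a_1,\dots,a_j$. It is not orthogonal to $e_j$. So a swap at $j$ has occurred.

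Apply Lemma \ref{lem:key} to the first such swap, with $l=n-1$ and $l=n-2$. As $\eta\le1$, Lemma \ref{lem:basic}(1) gives \eqref{eq:zn} and \eqref{eq:res}. If $j=1$, then $\eta$ is the initial value $s_2/s_1$ of $\Delta_1$, which gives \eqref{eq:zn1}.
\end{proof}

\subsection{Precision and Termination}
By Theorem \ref{thm:inv}, PSLQ must produce a very small nonzero integer combination of the data before it can return $m$. Data with few digits have no such combination.

\begin{theorem}\label{thm:digits}
Let $x\in10^{-p}\Z^n$, and let $m$ be a candidate with $m_j\ne0$ for some $j\le n-2$. Then
\begin{equation}\label{eq:digits}
p+\log\norm{x}\ge\binom{n-j}{2}\log\gamma .
\end{equation}
If $m_1\ne0$, then
\begin{equation}\label{eq:digits1}
p+\log s_2\ge(n-2)\log\frac{s_1}{s_2}+\binom{n-1}{2}\log\gamma .
\end{equation}
\end{theorem}

\begin{proof}
The number $z_n$ is a nonzero multiple of $10^{-p}$. Insert $|z_n|\ge10^{-p}$ in \eqref{eq:zn} and \eqref{eq:zn1}, and recall that $\norm{x}=s_1$.
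\end{proof}

In other words, if $P=p+\log\norm{x}$, then every candidate is supported on the last $2+\sqrt{2P/\log\gamma}$ coordinates, however large $n$ is.

Next we consider data with a bounded error, as in \cite{FCW}. An error that happens to be orthogonal to $m$ preserves the relation, so the statement is probabilistic.

\begin{theorem}\label{thm:noise}
Let $\alpha$ be a unit vector with an integer relation $m$ such that $m_1\ne0$. Let $x$ be uniformly distributed in the ball of radius $\eps_1\le1$ about $\alpha$. Then, for every $\eps_2>0$,
\begin{align*}
\Pr[\,m\text{ is a candidate}\,]&\le\frac{\sqrt n}{\eps_1\norm{m}}\,\gamma^{-\binom{n-1}{2}},\\
\Pr[\,\PSLQe\text{ returns }\pm m\,]&\le\frac{2\sqrt n\,\eps_2}{\eps_1\norm{m}}\,\gamma^{-\binom{n-2}{2}}.
\end{align*}
\end{theorem}

\begin{proof}
One coordinate of a uniform point of the unit ball has density at most
\[
\frac{\Gamma(n/2+1)}{\Gamma(1/2)\,\Gamma((n+1)/2)}\le\frac{\sqrt{(n+1)/2}}{\Gamma(1/2)}\le\frac{\sqrt n}{2}.
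\]
Since $\inner{x,m}=\inner{x-\alpha,m}$, it follows that $\Pr[|\inner{x,m}|\le t]\le\sqrt n\,t/(\eps_1\norm{m})$. We have $\norm{x}\le2$. If $m$ is a candidate, then \eqref{eq:zn} gives $|\inner{x,m}|\le|z_n|/2\le\gamma^{-\binom{n-1}{2}}$. If \PSLQe{} returns $\pm m$, then \eqref{eq:res} gives $|\inner{x,m}|\le2\eps_2\gamma^{-\binom{n-2}{2}}$.
\end{proof}

\subsection{The Unimodular Matrices}
The next bound applies also to exact input.

\begin{theorem}\label{thm:matrix}
In a state as in Theorem \ref{thm:inv},
\[
\max_i\norm{a_i}\ge(2/3)^{n-1}\gamma^{\binom{n-j}{2}}.
\]
\end{theorem}

\begin{proof}
From $(z_1,\dots,z_n)H=0$ we get $z_l=-\sum_{i>l}\mu_{i,l}z_i$ for $l<n$. Hence $\sum_{i\ge l}|z_i|\le\frac32\sum_{i>l}|z_i|$, and so $\sum_i|z_i|\le(3/2)^{n-1}|z_n|$. Now $x=\sum_iz_ia_i$ gives $\norm{x}\le(3/2)^{n-1}|z_n|\max_i\norm{a_i}$. Apply \eqref{eq:zn}.
\end{proof}

For instance, let $x_1=x_2$, and let $x_2,\dots,x_n$ be linearly independent over $\mathbb{Q}$. For $\gamma>2/\sqrt3$, PSLQ terminates on every exact input that has a relation \cite[Theorem 2]{FBA}. Here it must return $\pm(e_1-e_2)$, which has norm $\sqrt2$. By then $A$ has an entry with $\Omega(n^2)$ digits.

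\subsection{Sharpness}
On the following inputs the run can be followed explicitly. The proof is in Appendix \ref{app:stair}.

\begin{lemma}\label{lem:stair}
Let $N=30n$. Let $K_1\ge N$ and $K_i\ge N\gamma^{n-i}$ $(2\le i\le n-1)$ be integers. Define $w_n=e_n$ and $w_i=e_i+K_iw_{i+1}$ for $i<n$, and let
\[
x=Nw_1+y_2w_2+\dots+y_nw_n,\qquad |y_i|\le1 .
\]
Equivalently, $x_1=N$ and $x_{i+1}=K_ix_i+y_{i+1}$. Then the following hold.
\begin{enumerate}
\item $\norm{\pi(w_i)}\le1/(\min_lK_l-1)$ for all $i$.
\item The run contains a swap at position $1$. After the first such swap, $a_1=e_n$ and $h_1\le1.1/K_{n-1}$.
\item If $y_2=0$ and $y_3=\dots=y_n=1$, then PSLQ returns $e_2-K_1e_1$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:sharp}
There is an $x\in\Z^n$ with $\norm{x}\le(60n)^n\gamma^{\binom{n-1}{2}}$ on which PSLQ returns a relation with nonzero first entry. Thus \eqref{eq:intro} is sharp up to $n\log(60n)$.
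\end{theorem}

\begin{proof}
Use Lemma \ref{lem:stair}(3) with $K_1=N$ and $K_i=\lceil N\gamma^{n-i}\rceil$ for $i\ge2$. Then $x_2=N^2$, and $Nx_i\le x_{i+1}\le2N\gamma^{n-i}x_i$ for $i\ge2$. Therefore $\norm{x}\le2x_n\le(2N)^n\gamma^{\binom{n-1}{2}}$.
\end{proof}

\section{PSLQ with Rounded Data}\label{sec:round}

We now compare the lower bound with the precision that is sufficient for exhaustive search, for LLL and for PSLQ itself.

\subsection{Sufficient Conditions for Recovery}
Let $m$ be a primitive integer relation for $\alpha$ with $\norm{m}\le M$, and let $\norm{x-\alpha}\le\eps_1$. Call an integer vector $v$ \emph{admissible} if it is primitive, $\norm{v}\le M$ and $|\inner{x,v}|\le\eps_1M$. This residual test uses only the data, and $m$ passes it. The \emph{gap condition at radius $R$} is
\begin{equation}\label{eq:gap}
|\inner{\alpha,v}|>2\eps_1R\qquad\text{for all }v\in\Z^n\setminus\Z m\text{ with }\norm{v}\le R.
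\end{equation}
It implies $|\inner{x,v}|>\eps_1R$ for the same vectors $v$.

LLL is applied to the lattice $\varphi(\Z^n)$, where $\varphi(v)=(v,\inner{x,v}/\eps_1)$. For every fixed $\gamma_0>2/\sqrt3$, LLL with a suitable parameter runs in polynomial time on rational input and returns a basis $g_1,\dots,g_n$ whose Gram--Schmidt vectors satisfy $\norm{g_i^*}\le\gamma_0\norm{g_{i+1}^*}$ \cite{LLL}. We say that LLL \emph{recovers} $m$ if $g_1=\pm\varphi(m)$.

Part (2) of the next lemma is the unique shortest vector argument of Luzzi, Stehl\'e and Ling \cite{LSL}. The induction on $\norm{b_n}$ in part (3) adapts an idea from the analysis of HJLS by R\"ossner and Schnorr \cite{RS}.

\begin{lemma}\label{lem:upper}
Suppose that \eqref{eq:gap} holds.
\begin{enumerate}
\item If $R\ge M$, then $\pm m$ are the only admissible vectors.
\item If $R=\sqrt{2n}\,\gamma_0^{n/2}M$, then LLL recovers $m$.
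\item If $R=4\gamma^{n-2}M$, $\gamma>2/\sqrt3$ and $m\ne\pm e_n$, then $m$ is a candidate. So PSLQ, stopped at the first admissible $b_{n-1}$ of the run, returns $\pm m$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) By the gap condition an admissible vector lies in $\Z m$, and it is primitive.

(2) We have $\norm{\varphi(m)}\le\sqrt2M$, and $\norm{\varphi(v)}>R$ for all $v\in\Z^n\setminus\Z m$. Let $i$ be the largest index such that $g_i$ occurs in the expansion of $\varphi(m)$. Then $\norm{g_i^*}\le\sqrt2M$. Suppose that $i>1$. The lattice generated by $g_1,\dots,g_{i-1}$ has determinant at most $(\gamma_0^{i/2}\sqrt2M)^{i-1}$. By Minkowski's theorem it has a nonzero vector of norm at most $\sqrt{i-1}\,\gamma_0^{i/2}\sqrt2M\le R$. This is impossible, because the lattice contains no nonzero multiple of $\varphi(m)$. So $i=1$, and $g_1=\pm\varphi(m)$ since $m$ is primitive.

(3) The gap condition for $e_n$ shows that $x_n\ne0$, so the run is defined. Suppose that $m$ is not a candidate. The columns of $B$ are primitive, and $b_n$ is either $e_n$ or an earlier $b_{n-1}$. So neither $b_{n-1}$ nor $b_n$ ever lies in $\Z m$.

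We show by induction that $\norm{b_n}\le R$. This holds initially. Consider a state in which it holds and in which the rule selects $n-1$. Then $|z_n|>\eps_1R$, so
\[
v=m-\frac{\inner{x,m}}{z_n}\,b_n
\]
lies in $x^\perp$ and has norm at most $2M$. For $i<n$ the numbers $\inner{a_i,v}=\inner{a_i,m}$ are integers. They are not all zero, since $m$ is not a multiple of $b_n$. Lemma \ref{lem:basic}(3), applied at the first nonzero one, gives $h_j\ge1/(2M)$ for some $j$. Bergman's rule then gives $h_{n-1}\ge\gamma^{2-n}/(2M)=2/R$.

By the equality case of Lemma \ref{lem:basic}(3), the vector $b_{n-1}-(z_{n-1}/z_n)b_n$ has norm $1/h_{n-1}$. Hence $\norm{b_{n-1}}\le R/2+\norm{b_n}/2\le R$. The gap condition now gives $z_{n-1}\ne0$. So the run does not end here, and the new $b_n$ has norm at most $R$.

Thus the run is infinite and $|z_n|>\eps_1R$ throughout. By Lemma \ref{lem:basic} there are only finitely many swaps at $n-1$. After them $\min_ih_i$ does not decrease, while each iteration divides $\Delta_1\cdots\Delta_{n-1}$ by at least $\tau>1$. This is a contradiction.
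\end{proof}

\subsection{The Excess over Bailey's Rule}
A common use of PSLQ is to express one number as a rational combination of others. In the following model those other numbers are random. The union bound in the proof is of the kind used by Frieze \cite{Frieze} for subset sums.

\begin{theorem}\label{thm:gauss}
For fixed $\gamma,\gamma_0>2/\sqrt3$ there is a constant $c$ with the following property. Let $m\in\Z^n$ be primitive with $1\le|m_1|\le n$, and put
\[
G=\max_i|m_i|,\qquad M=\sqrt n\,G,\qquad E=c\,(n\log n+\log G).
\]
Let $\alpha_2,\dots,\alpha_n$ be independent standard Gaussians, and define $\alpha_1$ by $\inner{\alpha,m}=0$. Let $x$ be $\alpha$ rounded to $p\ge0$ decimal places, and let $\eps_1=n10^{-p}$. With probability at least $1-5/n$, the following hold for all $p$.
\begin{enumerate}
\item If $p\ge n\log G+E$, then $\pm m$ are the only admissible vectors.
\item If $p\ge n\log G+\frac12n^2\log\gamma_0+E$, then LLL recovers $m$.
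\item If $p\ge n\log G+n^2\log\gamma+E$, then PSLQ, stopped at the first admissible $b_{n-1}$ of the run, returns $\pm m$.
\item If $p\le n\log G+\frac12n^2\log\gamma-E$, then $m$ is not a candidate.
\end{enumerate}
\end{theorem}

\begin{proof}
A centered Gaussian with standard deviation $\sigma$ lies in $[-t,t]$ with probability at most $t/\sigma$. For $v\in\Z^n\setminus\Z m$ we have
\[
\inner{\alpha,v}=\frac1{m_1}\sum_{i\ge2}(m_1v_i-v_1m_i)\,\alpha_i .
\]
The integers $m_1v_i-v_1m_i$ are not all zero, so this is a centered Gaussian with $\sigma\ge1/n$. For $R\ge1$ there are at most $(3R)^n$ integer vectors of norm at most $R$. Hence \eqref{eq:gap} fails with probability at most
\[
2n\eps_1R\,(3R)^n\le n^2\,10^{-p}(3R)^{n+1}.
\]
This is at most $1/n$ for $p=\lceil(n+1)\log(3R)+3\log n\rceil$. If \eqref{eq:gap} holds for this $p$, it holds for all larger $p$. Taking $R=M$, $R=\sqrt{2n}\,\gamma_0^{n/2}M$ and $R=4\gamma^{n-2}M$ in Lemma \ref{lem:upper} proves (1)--(3) outside an event of probability $3/n$.

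For (4) we may assume $x_n\neq0$, since otherwise there is no run. By Markov's inequality, $\sum_{i\ge2}\alpha_i^2\le n^2$ with probability at least $1-1/n$. Rounding at most doubles an absolute value, so then $s_2\le2n$ for all $p$. We claim that $s_1/s_2\ge G/(4n^3)$ for all $p$, outside a further event of probability $1/n$. This is trivial if $G<n^2$. If $G\ge n^2$, then $G=|m_i|$ for some $i\ge2$, and $\alpha_1$ has standard deviation at least $G/n$. So $|\alpha_1|\ge G/n^2\ge1$ with probability at least $1-1/n$. In that case $s_1\ge|x_1|\ge G/(2n^2)$, which proves the claim. If $m$ is a candidate, \eqref{eq:digits1} now gives
\[
p\ge(n-2)\log\frac{G}{4n^3}+\binom{n-1}{2}\log\gamma-\log(2n).
\]
This proves (4) when $c$ is large enough.
\end{proof}

For large $n$, parts (3) and (4) show that the precision PSLQ needs on these data is $\Theta(n\log G+n^2)$. Suppose that $\log G=o(n^2)$. Then (1) shows that the quadratic term is due to the algorithm, since fewer digits already determine $m$. Choosing $\gamma_0<\gamma$ in (2), we see that LLL succeeds with $\Omega(n^2)$ fewer digits than PSLQ.

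For large $G$, the largest entry of $\alpha$ in this model typically comes first, whereas \cite{FCW} puts it last. The bound \eqref{eq:digits} holds in any order. The next theorem, proved in Appendix \ref{app:sorted}, shows that the two terms can also add up when the entries increase.

\begin{theorem}\label{thm:sorted}
Let $G\ge30n\gamma^n$ be an integer, and let
\[
m=(-G,1,0,\dots,0,G,-1),\qquad M=2G.
\]
There is an $\alpha$ with $0<\alpha_1<\dots<\alpha_n$ and $\log\alpha_n=(n-1)\log G+O(\log n)$, whose relations are the nonzero multiples of $m$, with the following property. Let $x$ be $\alpha$ rounded to $p\ge\log G+2n$ decimal places, and let $\eps_1=n10^{-p}$. Then $\pm m$ are the only admissible vectors, but $m$ is not a candidate unless $p\ge\binom{n-1}{2}\log\gamma-n$.
\end{theorem}

Counted in significant digits of $\alpha_n$, the two thresholds are $n\log G+O(n)$ and $(n-1)\log G+\binom{n-1}{2}\log\gamma-O(n)$.

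\subsection{Some Remarks}

\begin{remark}\label{rem:columns}
Implementations usually inspect all columns of $B$ \cite{BB}. Suppose that $m=\pm b_i$ for an arbitrary $i$, so that $Am=\pm e_i$.

If $|m_1|\ge2$, then $a_1\ne e_1$, so a swap at position $1$ has occurred. Hence \eqref{eq:zn} with $j=1$ and \eqref{eq:zn1} still hold. So do Theorems \ref{thm:digits} and \ref{thm:matrix} with $j=1$, and Theorem \ref{thm:gauss}(4).

Alternatively, suppose that all $x_l\ne0$, that $|x_n|$ is maximal, and that $\norm{(m_1,\dots,m_j)}>1$ for some $j\le n-2$. Initially $|\mu_{k,l}|=|x_kx_l|/s_{l+1}^2<1/2$ for $l<k\le n-2$, because $2|x_kx_l|\le x_k^2+x_n^2<s_{l+1}^2$. So the first $j$ rows of $A$ remain $e_1,\dots,e_j$ until a swap at a position $r\le j$. Since $Am=\pm e_i$, such a swap has occurred. By Lemma \ref{lem:key}, the bounds \eqref{eq:zn} and \eqref{eq:digits} and Theorem \ref{thm:matrix} hold again.
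\end{remark}

\begin{remark}
Let $\alpha$ be a unit vector with $|\alpha_n|$ maximal. The upper limits for $\eps_2$ and $\eps_1$ in \cite[Theorem 4.2]{FCW} have ratio $8Mn^{3/2}/|\alpha_n|\le8Mn^2$. Choose the parameters in this ratio. In the setting of Theorem \ref{thm:noise}, the probability that \PSLQe{} returns $\pm m$ is then at most
\[
16\,n^{5/2}\,\frac{M}{\norm{m}}\,\gamma^{-\binom{n-2}{2}},
\]
however small the target accuracy $\eps$ is. This does not contradict that theorem, which is conditional on the return of a short vector and which allows a smaller $\eps_1$.
\end{remark}

\subsection{Numerical Examples}
The numbers below are evaluations of the bounds at $\gamma=2/\sqrt3$, so they are valid for every larger $\gamma$.

\begin{example}[Small coefficients]
Let the data lie in $[-1,1]$, and let $m_1\ne0$. Theorem \ref{thm:digits} gives the following lower bounds.
\begin{center}
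\begin{tabular}{l|rrrr}
$n$ & 50 & 100 & 200 & 500\\ \hline
Bailey's rule for $G=10$ & 50 & 100 & 200 & 500\\
Decimal places needed, for any $G$ & 73 & 303 & 1230 & 7761
\end{tabular}
\end{center}
For a specific case, let $\xi=2^{-1/99}$ and $\alpha=(\xi^{99},\dots,\xi,1)$. The minimal polynomial of $\xi$ is $2X^{99}-1$, for which Bailey's rule gives $31$ digits. By Remark \ref{rem:columns}, with $302$ or fewer decimal places its coefficient vector never appears in any column of $B$.
\end{example}

\begin{example}[An algebraic number of degree 49]
Example 4.5 of \cite{FCW} has $n=50$, $m_1\ne0$ and $\norm{m}\ge966420105$. The parameters are $\eps_1\approx1.61\times10^{-502}$ and $\eps_2\approx3.47\times10^{-489}$. By \eqref{eq:res}, \PSLQe{} can return $\pm m$ only if $|\inner{x,m}|<10^{-558}$. For a uniformly distributed error of size at most $\eps_1$, Theorem \ref{thm:noise} bounds the probability of success by $10^{-64}$. So, in exact arithmetic, the success reported there requires an error far below $\eps_1$ in the direction of $m$, or a different stopping test, such as a test on $z_{n-1}$. We have not seen the implementation.
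\end{example}

\section{Discussion and Conclusion}

The error analysis of \cite{FCW} loses only polynomial factors, and it is meant to be independent of the swap strategy. We have shown that a guarantee of recovery for the standard strategy must lose a factor $\gamma^{n^2/2-O(n)}$ as soon as the relation involves the first coordinate. The loss appears in the input precision, in the ratio $\eps_2/\eps_1$ and in the size of $A$. The last of these does not exclude an upper bound of the form $2^{O(n^2)}M^{O(n)}$.

Two questions remain open. Theorem \ref{thm:gauss} places the coefficient of $n^2\log\gamma$ for Gaussian data between $1/2$ and $1$. We expect the value $1/2$, but have not proved it. Also, our argument does not apply to the multi-pair variant, which can swap at position $1$ when $\gamma h_1$ is not maximal. Bailey and Broadhurst \cite[Section 6]{BB} observed that this variant needs somewhat fewer digits. We do not know whether it also needs quadratically many.

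\appendix

\section{Proof of Lemma \ref{lem:stair}}\label{app:stair}

\emph{Lengths.} Let $W=\max_i\norm{\pi(w_i)}>0$ and $K=\min_iK_i\ge N$. Since $\pi(x)=0$, we have $\norm{\pi(w_1)}\le(n-1)W/N<W$. For $i\le n-1$ put
\[
u_i=-K_i\,\pi(w_{i+1})=\pi(e_i)-\pi(w_i).
\]
Then $\norm{\pi(w_{i+1})}\le(1+W)/K$. Hence $W\le(1+W)/K$, which proves (1).

The recurrence gives $x_{i+1}\ge(N-1)x_i>0$. So $\norm{\pi(e_i)-e_i}=x_i/\norm{x}\le1/(N-1)$ for $i\le n-1$. Thus both $\pi(e_i)$ and $u_i$ lie within $2/(N-1)$ of $e_i$. Choose one of these two vectors for each $i\le n-1$, and list the chosen vectors as rows in any order. The resulting matrix is within $2\sqrt n/(N-1)<0.1$, in spectral norm, of a matrix with orthonormal rows. Its singular values, and therefore its Gram--Schmidt lengths, lie in $[0.9,1.1]$.

\emph{The bases visited.} For $2\le k\le n$ and $k-1\le t\le n-1$, let $S(k,t)$ be the ordered basis of $\Z^n$ obtained from the list
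\[
e_1,\dots,e_{k-2},\ w_n,w_{n-1},\dots,w_k
\]
by inserting $e_{k-1}$ at position $t$. Let $S^*=(w_n,\dots,w_1)$. Say that a state has \emph{type} $S$ if $A=LS$, where the basis $S$ is written as rows and $L$ is a lower unitriangular integer matrix. The numbers $h_i$ depend only on $S$. Moreover $\mu_{t+1,t}=\tilde\mu_{t+1,t}+L_{t+1,t}$, where $\tilde\mu$ denotes the coefficients computed from $S$. The initial state has type $S(n,n-1)$.

Consider a state of type $S(k,t)$. We claim that the rule selects $t$. By the estimate above, $\gamma^th_t\ge0.9\gamma^{k-1}>\gamma^{k-2}$. A position $l\le k-2$ has $\gamma^lh_l\le\gamma^{k-2}$. Every other position $l\le n-1$ holds some $w_{i+1}$ with $k\le i\le n-1$ and $l\le k-1+n-i$. There
\[
\gamma^lh_l\le1.1\,\gamma^{k-1+n-i}/K_i\le1.1\,\gamma^{k-1}/N<0.9\,\gamma^{k-1}.
\]
This proves the claim.

Position $t+1$ holds one of the $w_i$, so $|\tilde\mu_{t+1,t}|\le W/0.9<1/2$. The state is size-reduced, which forces $L_{t+1,t}=0$. Therefore $L$ stays lower unitriangular when it is conjugated by the transposition of $t$ and $t+1$. So the next state has the type obtained from $S(k,t)$ by exchanging these two rows. For $t<n-1$ this is $S(k,t+1)$. For $t=n-1$ the last two rows become $w_k,e_{k-1}$. Adding $K_{k-1}w_k$ to the last row turns it into $w_{k-1}$. So the next state has type $S(k-1,k-2)$ if $k\ge3$, and type $S^*$ if $k=2$.

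The run does not end before $S^*$. Indeed, induction on $k$ gives
\[
x=\sum_{i<k}x_ie_i+x_kw_k+\sum_{i>k}y_iw_i .
\]
The number $-\tilde\mu_{n,n-1}$ is the ratio of the last two coordinates of $x$ in the basis $S(k,t)$. It equals $x_{k-1}/x_k\in(0,1)$ if $t=n-1$, and $y_{k+1}/x_k$ if $t<n-1$. When it is not an integer, $h_{n,n-1}\ne0$. In particular $h_{n,n-1}\ne0$ whenever $n-1$ is selected.

\emph{Conclusion.} The first swap at position $1$ leads from $S(2,1)$ to $S(2,2)$. The first row of $S(2,2)$ is $w_n=e_n$, and $\norm{\pi(w_n)}\le1.1/K_{n-1}$. This proves (2).

Under the hypothesis of (3), both ratios above lie in $(0,1)$. So $h_{n,n-1}\ne0$ in all states before $S^*$. In $S^*$ we have $\tilde\mu_{n,n-1}=-y_2/N=0$. Hence $L_{n,n-1}=0$ and $h_{n,n-1}=0$, and PSLQ stops. The vector $m=e_2-K_1e_1$ satisfies $\inner{w_2,m}=1$ and $\inner{w_i,m}=0$ for $i\ne2$. Thus $Am=Le_{n-1}=e_{n-1}$, that is, $b_{n-1}=m$. \qed

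\section{Proof of Theorem \ref{thm:sorted}}\label{app:sorted}

Use the notation of Lemma \ref{lem:stair} with $K_i=G$ for all $i$. Fix a transcendental number $\theta\in(1/32,1/31)$, and put
\[
\alpha=Nw_1+\sum_{i=2}^{n-1}\theta^{i-1}w_i+\theta w_n .
\]
Then $\alpha_1=N$ and $G\alpha_i<\alpha_{i+1}\le(G+1)\alpha_i$. This gives the claims about the order and size of the entries.

\emph{The gap.} For $v\in\Z^n$ put $c_i=\inner{w_i,v}$. The map $v\mapsto(c_1,\dots,c_n)$ is an automorphism of $\Z^n$, and it sends $m$ to $e_2-e_n$. We have
\begin{equation}\label{eq:poly}
\inner{\alpha,v}=Nc_1+(c_2+c_n)\theta+\sum_{i=3}^{n-1}c_i\theta^{i-1}.
\end{equation}
The coefficients of this polynomial in $\theta$ all vanish exactly when $v\in\Z m$. This identifies the relations of $\alpha$.

Now let $v\notin\Z m$, $\norm{v}\le2G$ and $|\inner{\alpha,v}|\le1$. Coordinatewise $0\le w_i\le\alpha$, so $\norm{w_i}\le\norm{\alpha}$. Split $w_i$ into its components orthogonal and parallel to $\alpha$. Lemma \ref{lem:stair}(1), applied to $\alpha$, gives
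\[
|c_i|\le\frac{2G}{G-1}+\frac{\norm{w_i}}{\norm{\alpha}}\,|\inner{\alpha,v}|\le5 .
\]
Comparing the first nonzero term of \eqref{eq:poly} with the later ones, we obtain
\[
|\inner{\alpha,v}|\ge\theta^{n-2}\Bigl(1-\frac{10\theta}{1-\theta}\Bigr)>\frac{32^{2-n}}{2}.
\]
For $p\ge\log G+2n$ we have $2\eps_1M\le4n\,100^{-n}<32^{2-n}/2$. So \eqref{eq:gap} holds with $R=M$. By Lemma \ref{lem:upper}(1), the only admissible vectors are $\pm m$.

\emph{The run.} The rounded vector satisfies $x_1=N$ and $|x_{i+1}-Gx_i|\le\theta+(G+1)10^{-p}\le1$. So Lemma \ref{lem:stair}(2) applies to $x$. Until a second swap at position $1$, the row $a_1$ is $e_1$ or $e_n$, and neither is orthogonal to $m$. Hence $m=\pm b_{n-1}$ is possible only after a second such swap. That swap is made from a state with $h_1\le1.1/G$. Since $\norm{x}\le\sqrt n\,N(G+1)^{n-1}$, Lemmas \ref{lem:basic} and \ref{lem:key} give
\[
10^{-p}\le|z_n|\le\norm{x}\Bigl(\frac{1.1}{G}\Bigr)^{n-1}\gamma^{-\binom{n-1}{2}}
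\le30\,n^{3/2}(1.2)^{n-1}\gamma^{-\binom{n-1}{2}}\le10^{n}\gamma^{-\binom{n-1}{2}}.
\]
Therefore $p\ge\binom{n-1}{2}\log\gamma-n$. \qed

\end{document}
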